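# BLIND GRAPH MULTI-FILTER IDENTIFICATION WITH UNKNOWN GRAPH FREQUENCIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several network processes driven by a common unknown input can be identified from their outputs when the graph is known. We ask whether the same outputs also reveal the graph frequencies. More precisely, we observe the noiseless outputs of $M$ graph filters of a common order $L\ge3$, and we know the eigenvectors of the graph but not its eigenvalues. A Möbius change of the frequency variable is then an unavoidable ambiguity. Suppose that the input excites $n$ distinct frequencies and that $2\le M<L$. We prove that, for *every* spectrum, generic filters and the excited frequencies are determined up to this ambiguity and a scale factor if $(M-2)n\ge ML-3$. For every real spectrum, this condition is also necessary. Thus two filters never suffice, three need $3L-3$ frequencies, and four need $2L-1$. Under the same condition, unknown inputs that span the signal space allow a completely unknown diagonalizable graph shift to be determined up to a Möbius map.

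**Index Terms**— blind identification, graph filter, graph frequencies, rational curve, Reed–Solomon code

## 1. INTRODUCTION

Linear processes on a network are commonly modeled as graph filters, i.e., polynomials in a matrix that encodes the graph. Zhu, Iglesias, Marques, and Segarra [1] showed that several such filters can be estimated from their outputs alone if they share an input, extending the classical multi-channel method of [2]. For filters of order $L$ with no common root, it suffices that the input excite $2L-1$ distinct graph frequencies. The journal version [3] adds an exact rank criterion.

Their estimator solves a linear system $\tilde{\mathbf Y}\mathbf\Psi\mathbf h=\mathbf 0$ in which the graph appears twice. Its eigenvectors are used to form the data matrix $\tilde{\mathbf Y}$, and its eigenvalues fill the Vandermonde matrix $\mathbf\Psi$. These two ingredients are not equally easy to obtain. Filtering preserves the eigenvectors, so they can often be learned from data. The eigenvalues are distorted by the unknown filter, and topology inference methods select them through a prior such as sparsity [4, 5]. This suggests our question: *must $\mathbf\Psi$ be supplied, or do the outputs already determine it?*

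The closest results come from three areas. Blind polynomial regression [6] treats unknown evaluation points, but without an unknown input multiplying each sample. In coding theory, our problem amounts to recovering a generalized Reed–Solomon code of dimension $L$ from $M$ of its codewords. The case $M\ge L$ is classical [7]. For $M<L$, the methods of [8, 9] rely on pairwise products of codewords spanning a full Reed–Solomon code, which requires $M$ to grow at least like $\sqrt L$. In geometry, the data are $n$ points on a rational curve of degree $L-1$. It is known through how many general points such a curve can pass [10, 11], and how many curves do so when their number is finite [12]. Those results concern existence and counting for general points. We need uniqueness, at parameter values that are dictated by the graph and may be very special. To our knowledge, this threshold had not been determined.

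**Contributions and paper outline.** Our main contribution is the identifiability threshold for generic filters when $M<L$ (Theorem 1). It is sufficient for every spectrum and necessary for every real spectrum, including the borderline case with as many equations as unknowns. Section 2 collects background material. Section 3 states the problem and proves sufficiency and then necessity. Section 4 gives examples and an application to completely unknown graphs, and Section 5 concludes.

## 2. PRELIMINARIES

**Banks of graph filters.** Let $\mathbf S=\mathbf V\mathbf\Lambda\mathbf V^{-1}$ be a diagonalizable graph shift operator on $N$ nodes. Write $\mathcal P_j$ for the complex polynomials of degree less than $j$, with $\mathcal P_j=\{0\}$ for $j\le0$. A *bank* of order $L$ is a vector $p=(p_1,\dots,p_M)\in\mathcal P_L^M$. Its outputs for the input $\mathbf x$ are $\mathbf y^{(i)}=p_i(\mathbf S)\mathbf x$. With $\tilde{\mathbf x}=\mathbf V^{-1}\mathbf x$ and $\tilde{\mathbf y}^{(i)}=\mathbf V^{-1}\mathbf y^{(i)}$, we have
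$$(\tilde y^{(1)}_k,\dots,\tilde y^{(M)}_k)=\tilde x_k\,p(\lambda_k).$$
We number the eigenvectors so that $\lambda_1,\dots,\lambda_n$ are the distinct excited frequencies and $\tilde x_1,\dots,\tilde x_n\ne0$. Throughout,
$$d=L-1,\qquad R=n-L.$$
A property is *generic* if it holds for all banks outside a proper algebraic subset, which may depend on the $\lambda_k$. It then holds with probability one for real coefficients drawn from a density.

**Reed–Solomon spaces.** For distinct $\mu_1,\dots,\mu_n$ and nonzero $v_1,\dots,v_n$, define
$$\mathcal C(\mu,v)=\{(v_kf(\mu_k))_{k=1}^n: f\in\mathcal P_L\},\qquad \mathcal C=\mathcal C(\lambda,\mathbf 1).$$
Let $\omega_\mu(z)=\prod_k(z-\mu_k)$. Lagrange interpolation gives $\sum_kf(\mu_k)/\omega_\mu'(\mu_k)=0$ whenever $\deg f\le n-2$. Comparing dimensions, the annihilator of $\mathcal C(\mu,v)$ for the bilinear dot product is
$$\mathcal C(\mu,v)^\perp=\Big\{\Big(\frac{g(\mu_k)}{v_k\,\omega_\mu'(\mu_k)}\Big)_{k=1}^n: g\in\mathcal P_R\Big\}.\tag{1}$$

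**Tools from geometry.** We write $[u]$ for the projective point defined by a nonzero vector $u$. Besides basic dimension theory and resolution of surface singularities, we use three classical facts.

*(F1)* Through $d+3$ points of $\mathbb P^d$ in linearly general position there passes a unique rational normal curve [13, Th. 1.18].

*(F2)* The intersection form on the numerical divisor classes of a smooth projective surface has exactly one positive eigenvalue (Hodge index theorem [14, Th. V.1.9]).

*(F3)* Let $\Phi$ be a smooth map between real manifolds of equal dimension. Suppose that at some point $\ker D\Phi$ is spanned by a vector $w$, and that $D^2\Phi(w,w)$ is not in the image of $D\Phi$. Then $\Phi$ is a fold: in suitable local coordinates it is $(u,t)\mapsto(u,t^2)$ [15, Ch. III, §4].

## 3. JOINT ESTIMATION OF FILTERS AND GRAPH FREQUENCIES

**Problem 1** *Given $\mathbf V$, the order $L$, and the outputs $\{\mathbf y^{(i)}\}_{i=1}^M$ produced by an unknown input, find the bank $p$ and the frequencies $\lambda_1,\dots,\lambda_n$.*

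A bank $q\in\mathcal P_L^M$, frequencies $\mu_k$, and input coefficients $v_k\tilde x_k$ reproduce the data exactly when
$$v_k\,q(\mu_k)=p(\lambda_k),\qquad k=1,\dots,n.\tag{2}$$
We call such a triple $(q,\mu,v)$ a *solution*. Every Möbius map $\gamma(z)=(c_1z+c_2)/(c_3z+c_4)$ with no pole among the $\lambda_k$, together with a scalar $\kappa\ne0$, gives a solution through
$$\mu_k=\gamma(\lambda_k),\qquad v_k=\kappa(c_3\lambda_k+c_4)^d,\qquad p(z)=\kappa(c_3z+c_4)^d\,q(\gamma(z)).\tag{3}$$
We call these solutions *trivial*, and we call $p$ *identifiable* if it has no other complex solution. The four-parameter ambiguity (3) takes the place of the scalar ambiguity in [1].

**Theorem 1** *Let $L\ge3$ and $M\ge2$, and let $\lambda_1,\dots,\lambda_n$ be any distinct complex numbers. Consider the condition*
$$(M-2)\,n\ge ML-3\ \ \text{ if } M<L,\qquad\qquad n\ge L+2\ \ \text{ if } M\ge L.\tag{4}$$

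*i) If (4) holds, a generic bank is identifiable.*

*ii) If (4) fails and the $\lambda_k$ are real, there is a nonempty open set of real banks each of which has a nontrivial real solution.*

Part *i)* follows from Propositions 1–3 below, and part *ii)* from Propositions 4 and 5. The classical case $M\ge L$ is included for completeness.

Condition (4) forces $M\ge3$ and $n\ge L+2$. Call a bank *regular* if:

- its components span a space of dimension $\min(M,L)$, and
- for every $k$ and every $t\in\mathbb P^1\setminus\{\lambda_k\}$, each of the pairs $\{p(\lambda_k),p(t)\}$ and $\{p(\lambda_k),p'(\lambda_k)\}$ is linearly independent. Here $p(\infty)$ is the coefficient of $z^d$.

The second requirement says that $p(t)\wedge p(\lambda_k)/(t-\lambda_k)$ has no zero on $\mathbb P^1$, which is an open condition. For each $t$ it fails in codimension $M-1$, so regularity is generic when $M\ge3$.

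For a regular bank, the map $[p]:\mathbb P^1\to\mathbb P^{M-1}$ has no base point, and its fiber over $[p(\lambda_k)]$ is a single unramified point. Hence it is birational onto a curve of degree $d$. Moreover, every solution has nonzero $v_k$ and distinct $\mu_k$.

**Proposition 1** *If $p$ is regular and $n\ge L+2$, every solution with $\mathcal C(\mu,v)=\mathcal C$ is trivial. In particular, Theorem 1 i) holds for $M\ge L$.*

**Proof:** Let $\mathbf m(z)=(1,z,\dots,z^d)^\top$. Equality of the two spaces gives an invertible matrix $\mathbf G$ with $v_k\mathbf m(\mu_k)=\mathbf G\mathbf m(\lambda_k)$ for all $k$. The rational normal curves $[\mathbf m]$ and $[\mathbf G\mathbf m]$ share $n\ge d+3$ points, so they coincide by (F1). Hence $\mathbf G\mathbf m(z)=\kappa(c_3z+c_4)^d\mathbf m(\gamma(z))$ for some $\gamma$ and $\kappa$. This gives the first two identities in (3). The third holds at $n>d$ points, and therefore identically.

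If $M\ge L$, the vectors $(p_i(\lambda_k))_k$ span $\mathcal C$, so (2) forces $\mathcal C(\mu,v)=\mathcal C$. □

### 3.1. Four or more filters

For $M<L$ we must exclude spaces $\mathcal C(\mu,v)\ne\mathcal C$ that meet $\mathcal C$ in a large subspace. We will show that there are too few of them to capture a generic bank. For finite-dimensional spaces of polynomials $W$ and $U$, define
$$\rho(W,U)=\dim\operatorname{span}\{(gf,\,gf'): g\in W,\ f\in U\}.$$
Call a space of rational functions a *progression* of ratio $\phi$ if it has a basis $w,w\phi,\dots,w\phi^j$. The next lemma is a linear analogue of a case of Pollard's sumset inequality [16]. Its equality statement is in the spirit of the linear Vosper theorem of [17].

**Lemma 1** *Let $a=\dim W\ge2$ and $b=\dim U\ge2$. Then $\rho(W,U)\ge2(a+b)-4$. If equality holds with $a\ge3$ and $b\ge4$, then $U$ is a progression.*

**Proof:** Since $g'f=(gf)'-gf'$, the pairs $(gf,g'f)$ span a space of the same dimension. Thus $\rho$ is symmetric. If $W$ has a basis $g_1,g_2$, its Wronskian is nonzero, so $g_1f_1+g_2f_2=g_1'f_1+g_2'f_2=0$ forces $f_1=f_2=0$. Hence $\rho=2b$ when $a=2$.

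For generic $t$, let $W_t=\{g\in W:g(t)=0\}$. Evaluation at $t$ maps the span defining $\rho(W,U)$ onto $\mathbb C^2$ and annihilates the span defining $\rho(W_t,U)$. Therefore
$$\rho(W,U)\ge\rho(W_t,U)+2,$$
and the inequality follows by induction. The same estimate shows that equality is inherited when $W$ or $U$ is replaced by its subspace vanishing at a generic point, as long as both dimensions stay at least two.

Now assume equality. We may reduce to $a=3$ and collect a basis of $W$ in a vector $g$. The components of $\nu=g\times g'$ span a three-dimensional space $\mathcal D$, because every nontrivial combination of them is the Wronskian of two independent polynomials. Put
$$\mathcal H=\{h\in\mathbb C(z):h\mathcal D\subseteq U\}.$$
Choose generic points $t_1,\dots,t_{b-3}$, and let $U_0\subset U$ be the three-dimensional subspace vanishing at them. Since $\rho(W,U_0)=8<9$, some nonzero $f\in U_0^3$ satisfies $g\cdot f=g'\cdot f=0$. Then $f=h\nu$ for a nonzero $h\in\mathcal H$ that vanishes at all the $t_j$. As these points are generic, $\dim\mathcal H\ge b-2\ge2$.

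Take a basis $h_1,h_2,\dots$ of $\mathcal H$ with strictly increasing orders of growth at infinity. The spaces $h_1\mathcal D+\dots+h_j\mathcal D$ start in dimension three, increase strictly, and lie in $U$. It follows that $\dim\mathcal H=b-2$, that the last of these spaces is $U$, and that $\dim(\mathcal D+\phi\mathcal D)=4$ for $\phi=h_2/h_1$.

We finish with an elementary observation. Multiplication by the nonconstant function $\phi$ has no eigenvector, so it preserves no nonzero finite-dimensional space $\mathcal A$. Moreover, if $\dim(\mathcal A+\phi\mathcal A)=\dim\mathcal A+1$, then $\mathcal A$ is a progression of ratio $\phi$. Indeed, $\mathcal A_1=\mathcal A\cap\phi^{-1}\mathcal A$ has codimension one in $\mathcal A$. If it is nonzero, then $\mathcal A_1+\phi\mathcal A_1=\mathcal A$, and induction applies.

The observation gives $\mathcal D=\operatorname{span}(w,w\phi,w\phi^2)$ for some $w$. Consequently,
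$$\mathcal H\subsetneq\mathcal H+\phi\mathcal H\subsetneq\mathcal H+\phi\mathcal H+\phi^2\mathcal H=w^{-1}U.$$
Each step adds exactly one dimension. So $\mathcal H$ is a progression of ratio $\phi$, and hence so is $U$. □

**Proposition 2** *If $4\le M<L$ and $(M-2)n\ge ML-3$, a generic bank is identifiable.*

**Proof:** The hypothesis is equivalent to
$$2n<MR+4.\tag{5}$$
Identify $\mathcal P_L$ with $\mathcal C$ by evaluation at the $\lambda_k$. For $s\ge1$, let $\mathcal T_s$ be the constructible set of pairs $(\mu,v)$ for which $\mathcal C\cap\mathcal C(\mu,v)$ has dimension $L-s$ and contains all components of some regular bank. We claim that
$$\dim\mathcal T_s<Ms+4.\tag{6}$$

This claim implies the proposition. The changes of variable in (3) move $(\mu,v)$ in a four-dimensional family without changing $\mathcal C(\mu,v)$. So the banks whose components lie in $\mathcal C\cap\mathcal C(\mu,v)$ for some $(\mu,v)\in\mathcal T_s$ form a set of dimension at most
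$$\dim\mathcal T_s-4+M(L-s)<ML.$$
Every solution for a generic bank therefore has $\mathcal C(\mu,v)=\mathcal C$, and Proposition 1 applies.

To prove (6), fix a general point $(\mu,v)$ of a component of $\mathcal T_s$ of maximal dimension. Let $U\subseteq\mathcal P_L$ consist of the $f$ with $(v_kf(\mu_k))_k\in\mathcal C$. Let $W\subseteq\mathcal P_R$ correspond through (1) to $(\mathcal C+\mathcal C(\mu,v))^\perp$. Their dimensions are
$$b=L-s\ge M,\qquad a=R-s.$$

Along a curve in $\mathcal T_s$ with velocity $(\dot\mu,\dot v)$, the dimension of $U$ is constant. Hence each $f\in U$ deforms with the curve, and differentiation gives
$$\big(\dot v_kf(\mu_k)+v_k\dot\mu_kf'(\mu_k)+v_k\dot f(\mu_k)\big)_k\in\mathcal C .$$
Pairing with the vector associated with $g\in W$ removes the last term and leaves
$$\sum_{k=1}^n\frac1{\omega_\mu'(\mu_k)}\Big(\frac{\dot v_k}{v_k}(gf)(\mu_k)+\dot\mu_k\,(gf')(\mu_k)\Big)=0.$$
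The polynomials $gf$ and $gf'$ have degree less than $n$, so they are determined by their values at the $\mu_k$. We thus have $\rho=\rho(W,U)$ independent constraints on $(\dot\mu,\dot v)$, and $\dim\mathcal T_s\le2n-\rho$. There are three cases.

- If $a=0$, then $s=R$, and (6) follows from (5).
- If $a=1$, then $s=R-1$ and $\rho\ge b\ge M$, and (6) again follows from (5).
- If $a\ge2$, then $a+b=n-2s$, and Lemma 1 gives $\dim\mathcal T_s\le4s+4$. This proves (6) unless $M=4$ and equality holds in Lemma 1.

In the remaining case $n\ge2L-1$, so $a\ge b-1\ge3$. By Lemma 1, $U$ has a basis $f_1,\dots,f_b$ with $f_{j-1}f_{j+1}=f_j^2$. Let $u_j\in\mathcal P_L$ satisfy $u_j(\lambda_k)=v_kf_j(\mu_k)$. The polynomial $u_{j-1}u_{j+1}-u_j^2$ has degree at most $2L-2$ and has $n$ roots, so it is zero. Thus $u_j=u_1\psi^{j-1}$ for a rational function $\psi$.

By the definition of $\mathcal T_s$, some regular bank $p$ has its components in the span of the $u_j$. Then $[p]$ is the composition of $\psi$ with a map of degree at most $b-1$. Since $[p]$ is birational onto its image, $\psi$ has degree one. Hence $d\le b-1$, which contradicts $s\ge1$. □

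For $M=4$, the condition in Proposition 2 reads $n\ge2L-1$. This is exactly the spectral richness assumed in [1, Prop. 2] for a *known* graph. With four generic filters, it is enough to determine the frequencies as well.

### 3.2. Three filters

The bound $4s+4$ is too weak when $M=3$. Here we fix the competing curve instead, and count the banks that are compatible with it.

**Lemma 2** *Let $M=3$ and $n\ge3d$, and let $Q\subset\mathbb P^2$ be an irreducible curve of degree $e\le d$. The regular banks that satisfy $[p(\lambda_k)]\in Q$ for $k=1,\dots,3d$ and whose image is not $Q$ form a set of dimension at most $3(d-e)+3$.*

**Proof:** Suppose that an irreducible component $\mathcal F$ of this set has dimension $m\ge3(d-e)+4$. Note that $\mathcal F$ is invariant under scaling.

We first show that the graphs of the maps $[p]$, for $p\in\mathcal F$, sweep out only a surface. Let $T\subset\mathcal P_L^3$ be the tangent space at a smooth point of $\mathcal F$. For $k\le3d$, evaluation at $\lambda_k$ sends $\mathcal F$ into the cone over $Q$, so it has rank at most two on $T$. The determinant of any three elements of $T$ has degree at most $3d$, and is therefore a constant multiple of $\prod_{k\le3d}(z-\lambda_k)$. If one such determinant were nonzero, Cramer's rule would express every element of $T$ as a *constant* linear combination of three fixed elements. This is impossible because $m\ge4$.

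So evaluation has rank at most two on $T$ at every $z$, and each set $\{[p(z)]:p\in\mathcal F\}$ has dimension at most one. The closure $\Sigma\subset\mathbb P^1\times\mathbb P^2$ of the union of the graphs is thus irreducible of dimension at most two. It is a surface, since nonproportional regular banks have different graphs.

Let $X\to\Sigma$ be a resolution of singularities. Denote by $E$ and $J$ the pullbacks to $X$ of a point of $\mathbb P^1$ and of a line of $\mathbb P^2$. For some $k\le3d$, the point $[p(\lambda_k)]$ is not constant on $\mathcal F$. Otherwise the cross product of any two members would have $3d>2d$ roots, and all members would be proportional. Hence $\Sigma$ contains $\{\lambda_k\}\times Q$, which gives
$$\tau:=J\cdot E\ge e.$$
The image of $\Sigma$ in $\mathbb P^2$ is irreducible and contains both $Q$ and a different curve. It is therefore the whole plane, and $J^2>0$.

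The map $\mathbb P^1\times\mathcal F\to\Sigma$ lifts to a rational map to $X$. Over the smooth locus of $\mathcal F$, its indeterminacy has codimension at least two, so it becomes a morphism after shrinking $\mathcal F$. A general $p\in\mathcal F$ thus gives a section $\Gamma\cong\mathbb P^1$ of $X\to\mathbb P^1$, together with a linear map from $T$ to the sections of the normal bundle of $\Gamma$. An element of the kernel is parallel to $p(z)$ at every $z$, so it is a constant multiple of $p$. The normal bundle therefore has at least $m-1$ independent sections, and $\Gamma^2\ge m-2$.

We also have $J\cdot\Gamma=d$, $E\cdot\Gamma=1$, and $E^2=0$. By (F2), the Gram determinant of $J,\Gamma,E$ is nonnegative:
$$0\le\det\begin{pmatrix}J^2&d&\tau\\ d&\Gamma^2&1\\ \tau&1&0\end{pmatrix}=2d\tau-\Gamma^2\tau^2-J^2.$$
Hence $\Gamma^2\tau<2d$. On the other hand,
$$\Gamma^2\tau\ge\big(3(d-e)+2\big)e=2d+(d-e)(3e-2)\ge2d,$$
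which is a contradiction. □

**Proposition 3** *If $M=3<L$ and $n\ge3L-3$, a generic bank is identifiable.*

**Proof:** Rational plane curves of degree $e$ form a family of dimension at most $3(e+1)-4=3e-1$. Consider the regular banks whose points $[p(\lambda_k)]$ all lie on a rational curve of degree $e\le d$ other than their own image. By Lemma 2, they form a set of dimension at most
$$(3e-1)+3(d-e)+3=3L-1.$$
A generic bank avoids these finitely many sets.

For such a bank and any solution, the maps $[q]$ and $[p]$ have the same image, of degree $d$. So $[q]$ has no base point and is birational onto that image. Uniqueness of the normalization gives $[p]=[q]\circ\gamma$ for a Möbius map $\gamma$, which is the last identity in (3). Regularity gives $\mu_k=\gamma(\lambda_k)$, and (2) then determines $v_k$. □

### 3.3. Necessity of the threshold

In this subsection, frequencies, polynomials, and solutions are real. On triples with distinct $\mu_k$ and nonzero $v_k$, define
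$$\Phi(q,\mu,v)=(v_kq(\mu_k))_{k=1}^n\in\mathbb R^{Mn},\qquad K(q)=\{\xi\in\mathcal P_R^M:\ \xi\cdot q=\xi\cdot q'=0\}.$$

**Lemma 3** *The annihilator of the image of $D\Phi$ at $(q,\mu,v)$ consists of the vectors $\big(\xi(\mu_k)/(v_k\omega_\mu'(\mu_k))\big)_k$ with $\xi\in K(q)$. In particular, the rank of $D\Phi$ depends only on $q$.*

**Proof:** By (1), annihilating all variations of $q$ means having the stated form for some $\xi\in\mathcal P_R^M$. Annihilating the variations of $v_k$ and $\mu_k$ means that $\xi\cdot q$ and $\xi\cdot q'$ vanish at $\mu_k$. Both polynomials have degree less than $n$, so they vanish at all the $\mu_k$ only if they are zero. □

**Proposition 4** *Suppose that $M\le L$ and $(M-2)n<ML-4$, or that $M\ge L$ and $n\le L+1$. Then a generic real bank has a continuum of nontrivial real solutions.*

**Proof:** In the first case, take $p$ with $\dim K(p)$ minimal, which is a generic condition. By Lemma 3, $\Phi$ has constant rank near $(p,\lambda,\mathbf 1)$. The nearby solutions thus form a manifold of dimension at least $ML+2n-Mn\ge5$, while the trivial ones have dimension at most four.

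In the second case, apply the first to $p_1,\dots,p_L$. Generically the other filters are linear combinations of these, and the same combinations extend each solution. □

The borderline case, with as many equations as unknowns, remains. Counting does not settle it: when $M=L$, it is the identifiable case $n=L+2$. For $M<L$ we obtain a second solution by locating a fold of $\Phi$. The nearly monomial test banks below are inspired by those used to compute normal bundles of rational curves [10].

**Proposition 5** *If $M<L$ and $(M-2)n=ML-4$, there is a nonempty open set of real banks each of which has a nontrivial real solution.*

**Proof:** Here $(M-2)R=2(L-2)$. Hence $M\ge3$, $R\ge3$, and $d=1+(M-2)R/2$. Write $\omega=\omega_\lambda$, and write $f_{(j)}$ for the coefficient of $z^j$ in $f$. We may translate all frequencies by a common real number, since this does not affect the statement.

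*Step 1: a criterion for a fold.* Suppose that $K(p)$ is spanned by a single $\xi\ne0$. Any two linear functionals on $\mathcal P_n$ can be written as
$$\alpha(f)=\sum_k\frac{A_kf(\lambda_k)}{\omega'(\lambda_k)},\qquad \beta(f)=\sum_k\frac{B_kf(\lambda_k)}{\omega'(\lambda_k)},$$
where $A_k=\alpha\big(\omega(z)/(z-\lambda_k)\big)$. Assume that
$$\alpha(gp_i')+\beta(gp_i)=0\quad\text{for all } g\in\mathcal P_R\text{ and all } i.\tag{7}$$
By (1), there is then a $\dot p\in\mathcal P_L^M$ with $\dot p(\lambda_k)=-A_kp'(\lambda_k)-B_kp(\lambda_k)$. That is, $w=(\dot p,A,B)$ lies in $\ker D\Phi$ at $(p,\lambda,\mathbf 1)$.

The $k$th block of $D^2\Phi(w,w)$ is $A_k^2p''+2A_k\dot p'+2B_k(\dot p+A_kp')$, evaluated at $\lambda_k$. The polynomial $\xi\cdot\dot p$ vanishes at all the $\lambda_k$, hence identically. Differentiating $\xi\cdot\dot p=\xi\cdot p=\xi\cdot p'=0$ shows that, at $\lambda_k$,
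$$\xi\cdot\dot p'=-\xi'\cdot\dot p=A_k\,\xi'\cdot p'=-A_k\,\xi\cdot p''.$$
Pairing $D^2\Phi(w,w)$ with the annihilator in Lemma 3 therefore gives
$$-\sum_k\frac{A_k^2\,(\xi\cdot p'')(\lambda_k)}{\omega'(\lambda_k)}=-\alpha(r),\tag{8}$$
where $r\in\mathcal P_n$ is defined by $r(\lambda_k)=A_k(\xi\cdot p'')(\lambda_k)$.

We claim that $\alpha(r)\ne0$ proves the proposition. Restrict $\Phi$ to the slice where $(\mu_1,\mu_2,\mu_3)=(\lambda_1,\lambda_2,\lambda_3)$ and $v_1=1$. Its dimension is $ML+2n-4=Mn$. The four vector fields $\sigma$ that generate the changes of variable in (3) are complementary to the slice and satisfy $D\Phi\,\sigma\equiv0$. So the restricted differential has the same image as $D\Phi$. Differentiating $D\Phi\,\sigma\equiv0$ shows that $D^2\Phi(\sigma,\cdot)$ takes values in this image. Hence $w$ can be made tangent to the slice without changing (8). By (F3), the restriction is a fold.

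Its critical set is a hypersurface, and by Lemma 3 it is defined by the condition $K(q)\ne0$ on $q$ alone. So there is an open set of banks $\bar p$ near $p$ for which $(\bar p,\lambda,\mathbf 1)$ is not critical. The fold pairs each such point with a different point of the slice that has the same image. This second solution is nontrivial, because the only trivial solution on the slice is $(\bar p,\lambda,\mathbf 1)$ itself.

*Step 2: adding two filters.* Let $\hat p$ have degree at most $\hat d$. Put $D=\hat d+R$ and $p=(\hat p,z^{D-1},z^D)$, and let $\xi=(\hat\xi,\eta,\zeta)\in K(p)$. In the identity $\xi\cdot(zp'-(D-1)p)=0$, all terms except $z^D\zeta$ have degree below $D$, so $\zeta=0$. In the identity $\xi\cdot(zp'-\hat d\,p)=0$, all remaining terms except $(R-1)z^{D-1}\eta$ have degree below $D-1$, so $\eta=0$. Hence
$$K(p)=K(\hat p)\times\{(0,0)\}.$$
We start from three filters of degree at most $R/2+1$ if $M$ is odd, and from four filters of degree at most $R+1$ if $M$ is even. Repeating this step then yields $M$ filters of degree at most $d$.

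*Step 3: odd $M$.* Here $R$ is even and at least four. Take the coprime polynomials $\phi=1+z^{R/2-2}$ and $\psi=z(2+z^{R/2-2})$, and start from
$$p_1=1,\qquad p_2=\int_0^z t\,\phi(t)\,dt,\qquad p_3=\int_0^z t\,\psi(t)\,dt.$$
For these three filters, the polynomial solutions of $\xi\cdot p=\xi\cdot p'=0$ are the multiples of
$$\xi=(p_2\psi-p_3\phi,\ -\psi,\ \phi).$$
The first entry has degree exactly $R-1$ and the others have lower degree, so $K$ is one-dimensional.

Every filter, including those added in Step 2, has zero derivative at $0$. Thus (7) holds with $\alpha(f)=f(0)$ and $\beta=0$. Translate so that $\omega(0)\ne0$. Then $A_k=-\omega(0)/\lambda_k$ and $\xi\cdot p''=z(\phi\psi'-\psi\phi')$. It follows that $r=-\omega(0)(\phi\psi'-\psi\phi')$, and
$$\alpha(r)=-\omega(0)\phi(0)\psi'(0)\ne0.$$

*Step 4: even $M$.* Start from $(z,\ z^2,\ z^R,\ 1+z^{R+1})$. An element $\xi$ of $K$ has $\xi_4(0)=0$ and satisfies
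$$0=\xi\cdot(zp'-Rp)=(1-R)z\xi_1+(2-R)z^2\xi_2+(z^{R+1}-R)\xi_4.$$
Comparing degrees shows that $\xi_4$ is constant, hence zero. Then $(z\xi_1,z^2\xi_2,z^R\xi_3)$ is a multiple of $(R-2,1-R,1)$, and the multiplier is divisible by $z^R$ and has degree at most $R$. So $K$ is spanned by
$$\xi=\big((R-2)z^{R-1},\ (1-R)z^{R-2},\ 1,\ 0\big),\qquad\text{with}\quad \xi\cdot p''=(R-1)(R-2)z^{R-2}.$$

Take $\alpha(f)=f_{(0)}+f_{(R+1)}$ and $\beta(f)=-f_{(1)}-Rf_{(R+2)}$. For $g=z^l$ with $0\le l<R$, a monomial $z^j$ of a filter contributes to (7) the amount $j-1$ if $l+j=1$, the amount $j-R$ if $l+j=R+2$, and nothing otherwise. The contribution is zero for $j\in\{1,2,R\}$, and also for the added monomials, which have $j\ge2R$. The two terms of $1+z^{R+1}$ contribute only when $l=1$, and then they cancel. Hence (7) holds.

When $\omega(0)\neq0$, we find
$$A_k=-\frac{\omega_{(0)}}{\lambda_k}+\sum_{j\ge R+2}\omega_{(j)}\lambda_k^{\,j-R-2},\qquad \frac{r}{(R-1)(R-2)}=-\omega_{(0)}z^{R-3}+\sum_{j\ge R+2}\omega_{(j)}z^{j-4}.$$
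So $\alpha(r)$ is a nonzero multiple of $\omega_{(R+5)}-\delta\,\omega_{(0)}$, where $\delta=1$ if $R=3$ and $\delta=0$ otherwise. After translating the frequencies by $-t$, this quantity becomes
$$\frac{\omega^{(R+5)}(t)}{(R+5)!}-\delta\,\omega(t).$$
Since $\deg\omega=n\ge2R+2\ge R+5$, this is a nonzero polynomial in $t$. A suitable real $t$ gives $\alpha(r)\ne0$. □

## 4. EXAMPLES AND APPLICATIONS

**Size of the threshold.** The table lists the least $n$ allowed by (4). The last column is the sufficient condition of [1] for known frequencies, which covers all banks without a common root.

| | $M=3$ | $M=4$ | $M=5$ | $M=6$ | $M=10$ | $2L-1$ |
|---|---|---|---|---|---|---|
| $L=6$ | 15 | 11 | 9 | 8 | 8 | 11 |
| $L=10$ | 27 | 19 | 16 | 15 | 12 | 19 |
| $L=20$ | 57 | 39 | 33 | 30 | 25 | 39 |

The transition is abrupt. Take $M=3$ and $n=3L-4$, one frequency short, with generic frequencies and filters. Up to (3), the complex solutions correspond to the rational plane curves of degree $d$ through $3d-1$ general points. By [12], there are $12$, $620$, and $87304$ of them for $L=4$, $5$, and $6$. One more frequency leaves only the true solution.

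**Genericity of the filters is needed.** Let $T_d$ be the Chebyshev polynomial of degree $d\ge3$, and let the $\lambda_k$ be the $d^2$ distinct real fixed points of $T_d\circ T_d$. The regular bank $p=(1,z,T_d)$ has the solution $q=(1,T_d,z)$, $\mu_k=T_d(\lambda_k)$, $v_k=1$. This solution is nontrivial because the two image curves differ. Thus special banks can fail with $(L-1)^2$ frequencies, although generic ones need only $3(L-1)$ on the same spectrum.

**Completely unknown graphs.** If the experiment is repeated with enough unknown inputs, the eigenvectors need not be supplied either. Call a matrix *admissible* if it is the Laplacian of a connected undirected graph with nonnegative weights and at least one missing edge.

**Proposition 6** *Let $\mathbf S$ be diagonalizable with $n$ distinct eigenvalues, let (4) hold, and let $p$ be generic. Let $\mathbf Y^{(i)}=p_i(\mathbf S)\mathbf X$, where $\mathbf X$ has rank $N$. Call a diagonalizable matrix $\hat{\mathbf S}$ a candidate if $\mathbf Y^{(i)}=q_i(\hat{\mathbf S})\hat{\mathbf X}$ for all $i$, for some $q\in\mathcal P_L^M$ and some $\hat{\mathbf X}$. Then:*

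*i) Every candidate equals $\gamma(\mathbf S)$ for a Möbius map $\gamma$.*

*ii) If $\mathbf S$ is admissible, then up to scale there is at most one other admissible candidate. If it exists, it reverses the order of the nonzero frequencies.*

**Proof:** Take $p$ regular and identifiable, with $p_1(\mathbf S)$ invertible. Then $\mathbf Y^{(1)}$ has rank $N$, so $q_1(\hat{\mathbf S})$ is invertible and
$$p_i(\mathbf S)p_1(\mathbf S)^{-1}=\mathbf Y^{(i)}(\mathbf Y^{(1)})^\dagger=q_i(\hat{\mathbf S})q_1(\hat{\mathbf S})^{-1}.$$
By regularity, the joint eigenspaces of these matrices are the eigenspaces $\mathcal E_k$ of $\mathbf S$. An eigenvector of $\hat{\mathbf S}$ with eigenvalue $\mu$ therefore lies in some $\mathcal E_k$, and $[q(\mu)]=[p(\lambda_k)]$. Choosing one such eigenvector in each $\mathcal E_k$ gives a solution of (2), which must be trivial. By regularity, $\gamma(\lambda_k)$ is then the only possible eigenvalue on $\mathcal E_k$. This proves *i)*.

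If both matrices are admissible, then $\gamma$ is real and fixes $0$, so $\gamma(z)=cz/(1+tz)$. Since $1/\gamma(z)=(t+1/z)/c$, the order of the positive eigenvalues is preserved if $c>0$ and reversed if $c<0$. Suppose that $c>0$. If $t>0$, then
$$\hat{\mathbf S}=\frac ct\big(\mathbf I-(\mathbf I+t\mathbf S)^{-1}\big).$$
The inverse of the irreducible nonsingular M-matrix $\mathbf I+t\mathbf S$ is entrywise positive, so $\hat{\mathbf S}$ would have no missing edge. If $t<0$, the same argument applied to $\gamma^{-1}$ shows that $\mathbf S$ would have none. Hence $t=0$ and $\hat{\mathbf S}=c\mathbf S$. Finally, two order-reversing candidates are related by an order-preserving Möbius map, so they are proportional by the same argument. □

In contrast with [4, 5], Proposition 6 uses neither input statistics nor a sparsity criterion. The information comes from the shared input and the bounded filter order.

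## 5. CONCLUSIONS

The graph frequencies used in blind multi-filter identification can themselves be determined from the outputs, up to a Möbius map. For generic filters of a common order, condition (4) is sufficient on every spectrum and necessary on every real one. Equivalently, it tells how many points at prescribed parameter values single out a general rational curve. Our results concern noiseless identifiability, and we do not provide an efficient estimator at the threshold. Finding one remains open, as do the thresholds for filters of unequal orders and for a single process sensed at several times.
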